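# Order-Free Inference of the Optimal Value for Reinforcement Learning in Infinite-Horizon Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential value evaluation (SAVE) gives a confidence interval for the optimal value of a Markov decision process when the optimal policy is not unique. Its output depends on the order in which the trajectories are listed. We ask which critical value is needed once the SAVE statistic is averaged over all orderings. The average need not be asymptotically normal, and for a general average of dependent normal statistics, 1.96 must be raised to 2.34 to control each tail. We show that 2.03 suffices as the number of blocks grows. For an arbitrary learning algorithm, the guarantee holds on logarithmic average over the sample size, and in the usual sense whenever the statistic has a limit law. An example shows that this qualification cannot be dropped. For finite state spaces and scale-free learners, we characterize the limit laws and find the smallest valid critical value, 2.026. For a greedy learner, the average has a closed form in the Gaussian limit. It yields a deterministic lower confidence limit that is valid for every configuration of policy values, with a critical value free of the number of policies and their correlations.

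## 1 Introduction

Reinforcement learning is increasingly used to derive treatment policies from longitudinal data, such as those collected in mobile health studies. Before acting on such an analysis, one would like a confidence interval (CI) for the best attainable value. One would also like two analysts with the same data to report the same interval.

These aims conflict when several policies are optimal, because the estimated policy then keeps fluctuating as the sample grows. Shi, Zhang, Lu and Song (2022), building on Luedtke and van der Laan (2016), handle this case by SAVE. They learn a policy from the blocks of data seen so far, evaluate it on the next block, and add up the standardized evaluations. The sum is asymptotically normal, but it depends on an arbitrary ordering of the patients. Their Section 7.3 examines this dependence by simulation and mentions averaging over orderings as a possible remedy. It does not study the distribution of that average.

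Several general tools address the randomness of sample splitting. Merging rules that allow arbitrary dependence pay a fixed penalty, such as doubling the mean p-value (Rüschendorf, 1982; Vovk and Wang, 2020). Guo and Shah (2025) show that comparing an average of exchangeable z-statistics with the normal quantile can double the size of a test. They calibrate the average by subsampling, assuming that it has a limit law. Normal limits for aggregated statistics are available when the fitted model converges (Fava, 2025), or when policies are learned on a vanishing fraction of the data (Shi, Lu and Song, 2020). He and Yan (2026) note the order dependence of sequential heterogeneity tests and calibrate a non-normal cross-fitted statistic instead. We know of no result that uses the sequential structure to calibrate the average over orderings.

This paper shows that the sequential structure makes averaging almost free. First, for every learning algorithm, the normal quantile can be replaced by an explicit constant $c_\alpha$, which lengthens a 95% CI by 3.5%. The general bound lengthens it by 19%. Theorem 1 gives the precise sense in which coverage holds. The lower confidence limit requires no stability, margin or rate condition on the learner.

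Second, the constant is nearly the best possible. Theorem 2 characterizes the limit laws for a class of learners that includes tabular greedy learning, and solves the resulting extremal problem exactly. In particular, the normal quantile itself is not valid.

Third, for a greedy learner the average can be computed without reordering any data. In the Gaussian limit it equals the largest z-statistic minus an explicit penalty. Theorems 3 and 4 show that $c_\alpha$ is valid for this statistic under exact ties and near-ties alike. The method applies even to a single long trajectory.

On the technical side, the main observation is that the averages at successive sample sizes are linked by an Ornstein–Uhlenbeck step followed by a conditional expectation. This gives a one-sided Stein inequality. The passage from such an inequality to a nearly Gaussian tail is due to Viens (2009), following Nourdin and Peccati (2009), and Lemma 1 is a variant of his argument. For the exact constant, we identify the limit as the solution of an elliptic equation. We then use the level-set method of Talenti (1976) in its Gaussian form (Betta et al., 2002).

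Section 2 describes SAVE. Section 3 studies its average, Section 4 gives the closed form, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Sequential value evaluation in infinite-horizon settings

Let $O_1,O_2,\dots$ be i.i.d. trajectories of length $T$, generated by a behavior policy in a Markov decision process (MDP) with states $X_t$, actions $A_t$ and bounded rewards $Y_t$. Given a discount factor $\gamma<1$, a reference distribution $\mathbb G$ and a class $\Pi$ of stationary policies, put
$$V(\pi)=\int\sum_{t\ge0}\gamma^t\,\mathbb E^\pi(Y_t\mid X_0=x)\,\mathbb G(dx),\qquad V^*=\sup_{\pi\in\Pi}V(\pi).$$

An *evaluator* maps $b$ trajectories and a policy $\pi$ to a uniformly bounded estimate $\widehat V(\pi)$ and a standard error $\widehat\sigma(\pi)/\sqrt b$, where $\widehat\sigma(\pi)\ge\sigma_{\min}>0$. The leading example is the sieve estimator of Shi et al. (2022), truncated to meet these bounds. For a hypothesized value $v$, the score is
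$$Z_b(\pi,v)=\sqrt b\,\{\widehat V(\pi)-v\}/\widehat\sigma(\pi).$$
We allow the score to be clipped to $[-M_b,M_b]$, with $M_b=\infty$ meaning no clipping.

Fix integers $1\le n_0<n_1<\cdots$, and write
$$b_k=n_k-n_{k-1},\qquad \eta_k=b_k/n_k,\qquad \ell_k=\log(n_{k+1}/n_k).$$
A *learner* is any measurable rule that chooses $\widehat\pi_k\in\Pi$ from $O_1,\dots,O_{n_{k-1}}$ and an independent random seed. Let $Z^{(k)}(v)$ be the score of $\widehat\pi_k$ on the next $b_k$ trajectories. The SAVE statistic at sample size $n_k$ is
$$S_k(v)=n_k^{-1/2}\sum_{j=1}^k\sqrt{b_j}\,Z^{(j)}(v).$$

Throughout, $\xi$ is a standard normal variable or vector. The standard normal density, distribution function and upper $\alpha$-quantile are $\varphi$, $\Phi$ and $z_\alpha$, with $0<\alpha<1/2$. We write $R=(1-\Phi)/\varphi$ and $H=\Phi/\varphi$.

## 3 Averaging over the orderings

### 3.1 The challenge

Averaging over orderings takes a conditional expectation. This reduces the variance, but it can increase a tail probability. For instance, conditioning $\xi$ on whether it exceeds $z$ gives a variable that equals $\varphi(z)/\{1-\Phi(z)\}$ with probability $1-\Phi(z)$. An argument that uses only the normality of $S_k(V^*)$ therefore cannot justify a critical value below $\varphi(z_\alpha)/\alpha$.

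### 3.2 Method

Let $\bar S_k(v)$ be the average of $S_k(v)$ over all $n_k!$ orderings of the trajectories and over the seeds. The function
$$a(c)=\frac{\varphi(c)}{c\,\Phi(c)+\varphi(c)},\qquad c>0,$$
decreases continuously from 1 to 0. Define $c_\alpha$ by $a(c_\alpha)=\alpha$. Our CI of level $1-2\alpha$ is
$$\{v:|\bar S_k(v)|<c_\alpha\}.\tag{1}$$
It is an interval because $\bar S_k$ is nonincreasing. Without clipping, its endpoints are $(\bar A\pm c_\alpha\sqrt{n_k})/\bar B$, where $\bar A$ and $\bar B$ are the averages of $\sum_jb_j\widehat V_j/\widehat\sigma_j$ and $\sum_jb_j/\widehat\sigma_j$, and $(\widehat V_j,\widehat\sigma_j)$ is the output on block $j$.

The table compares the critical values. The constant $c^\circ_\alpha$ is derived in Theorem 2.

| $\alpha$ | normal, $z_\alpha$ | necessary, $c_\alpha^\circ$ | sufficient, $c_\alpha$ | general average, $\varphi(z_\alpha)/\alpha$ |
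|---|---|---|---|---|
| 0.05 | 1.645 | 1.735 | 1.740 | 2.063 |
| 0.025 | 1.960 | 2.026 | 2.029 | 2.338 |
| 0.005 | 2.576 | 2.613 | 2.614 | 2.892 |

### 3.3 Theory for an arbitrary learner

Let $\varepsilon(b)$ be the supremum over $\pi\in\Pi$ of the Wasserstein-1 distance between the law of $Z_b(\pi,V(\pi))$ and $N(0,1)$. We use two conditions.

**(C1)** $\eta_k\to0$ and $\varepsilon(b_k)=o(\sqrt{\eta_k})$.

**(C2)** $\mathbb E\{V^*-V(\widehat\pi_k)\}=o(n_k^{-1/2})$.

Condition C1 does not involve the learner. It can be arranged whenever the unclipped score is asymptotically normal uniformly over $\Pi$, which is the form in which Shi et al. (2022) use their Theorem 1. Indeed, $\varepsilon(b)\to0$ if $M_b\to\infty$ slowly enough. One may then take $b_k$ to be the least $b$ with $\sup_{b'\ge b}\varepsilon(b')\le b/n_{k-1}$.

Condition C2 follows from their Condition A4 when the limiting policy attains $V^*$. We need it only for the upper confidence limit.

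**Theorem 1 (arbitrary learners).** *Assume C1, and let $p_k=\Pr\{\bar S_k(V^*)\ge c_\alpha\}$. For every learner,*
$$\limsup_{n_{K'}/n_K\to\infty}\ \frac{\sum_{k=K}^{K'-1}\ell_k\,p_k}{\sum_{k=K}^{K'-1}\ell_k}\le\alpha.\tag{2}$$
*If $p_k$ converges, or if $\bar S_k(V^*)$ converges in distribution, then $\limsup_kp_k\le\alpha$. Under the additional Condition C2, the same statements hold with $p_k=\Pr\{\bar S_k(V^*)\le-c_\alpha\}$.*

The ratio in (2) is the error probability averaged over $\log n$ in a long range of sample sizes. Thus no learner can keep the error above the nominal level by a fixed amount. Example 2 shows that it can do so along a subsequence.

### 3.4 Limit laws and the smallest critical value

We next consider the discrete-state version of the sieve evaluator.

**(C3)** The state and action spaces are finite, and each state-action pair is visited with positive probability. The class $\Pi$ contains all stationary policies. The evaluator is that of Shi et al. (2022) with the indicator basis and no clipping, and its asymptotic standard deviations satisfy $\inf_\pi\sigma(\pi)>\sigma_{\min}$. Finally, $\eta_k\to0$ and $b_k\eta_k\to\infty$.

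For example, one may take $n_k=(k+1)^3$. By Lemma 2, C3 implies C1. It also gives unit vectors $e_\pi\in\mathbb R^d$ and a bounded random vector $D(O)$, with mean zero and identity covariance, such that
$$\sup_\pi\mathbb E\Big|Z_b(\pi,V(\pi))-b^{-1/2}\sum_{i=1}^be_\pi\cdot D(O_i)\Big|=O(b^{-1/2}).\tag{3}$$

Let $\bar e_k$ be the average of $e_{\widehat\pi_k}$ over the seed. We call the learner *scale-free with field $u$* if $u:\mathbb R^d\to\mathbb R^d$ is continuous almost everywhere, $|u|\le1$, and
$$\bar e_k-u\Big(n_{k-1}^{-1/2}\sum_{i\le n_{k-1}}D(O_i)\Big)\to0\quad\text{in probability}.$$

The greedy learner, which returns a deterministic optimal policy of the empirical MDP, is scale-free. There are finitely many deterministic policies, so its choice attains $V^*$ except with exponentially small probability. This gives C2. By (3), its field is $u(y)=e_\pi$, where $\pi$ maximizes $\sigma(\pi)e_\pi\cdot y$ among the deterministic policies attaining $V^*$.

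Let $\mathcal T$ be the set of nondecreasing Lipschitz functions $\tau:\mathbb R\to\mathbb R$ with $\mathbb E\tau(\xi)=0$ and
$$\tau'(y)\varphi(y)+\int_y^\infty\tau(s)\varphi(s)\,ds\le2\varphi(y)\quad\text{for almost every }y.\tag{4}$$

**Theorem 2 (limit laws).**

*(i) Assume C2 and C3, and let the learner be scale-free with field $u$. Then $\bar S_k(V^*)$ converges in distribution to $f_u(\xi)$, where $f_u$ is the weak solution of*
$$-\Delta f+y\cdot\nabla f+f=2\,(y\cdot u-\operatorname{div}u).\tag{5}$$
*This limit has the law of $\tau(\xi)$ for some $\tau\in\mathcal T$.*

*(ii) Conversely, for each $\tau\in\mathcal T$, the law of $\tau(\xi)$ is a weak limit of laws arising in (i), from one-state MDPs in which every policy is optimal.*

*(iii) With $z=z_\alpha$,*
$$\max_{\tau\in\mathcal T}\tau(z)=c_\alpha^\circ:=\frac{(z^2+1)\Phi(z)+z\varphi(z)}{\varphi(z)+z\Phi(z)+\alpha H(z)}.$$
*Thus every limit in (i) satisfies $\Pr\{f_u(\xi)>c^\circ_\alpha\}\le\alpha$. For each $c<c^\circ_\alpha$, some MDP and learner satisfying the conditions of (i) have $\liminf_k\Pr\{\bar S_k(V^*)>c\}>\alpha$.*

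Together, Theorems 1 and 2 show that (1) has asymptotic coverage at least $1-2\alpha$ for the greedy learner under C3, whatever the pattern of ties.

**Example 1 (two optimal policies).** Suppose exactly two deterministic policies attain $V^*$, and their estimates have equal asymptotic variances and correlation $r$. For the greedy learner, the limit is
$$\sqrt{\tfrac{1+r}2}\;\xi_1+\sqrt{\tfrac{1-r}2}\;\{|\xi_2|-R(|\xi_2|)\}.$$
The term in braces has variance $\log2$. The ordering therefore accounts for a fraction $(1-r)(1-\log2)/2$ of the limiting variance of SAVE. This is about 15% when $r=0$.

**Example 2 (exceptional sample sizes).** There are an MDP and a learner satisfying C2 and C3 for which $\limsup_k\Pr\{\bar S_k(V^*)\ge c_{0.025}\}>0.028$. Hence (2) cannot be replaced by a bound at every large sample size.

## 4 Extension to near-ties

Theorem 2 concerns a fixed MDP. We now allow the policy values to be arbitrarily close, and consider the learner that picks the policy with the largest z-statistic for the hypothesis under test.

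For $x\in\mathbb R^J$ and a correlation matrix $C$, let $\xi^C\sim N(0,C)$ and $\Delta_j=\max_ix_i-x_j$. Define
$$\Lambda_C(x)=\max_jx_j-2\int_0^1\mathbb E\max_j\big\{\sqrt{1-\rho^2}\,\xi_j^C-\rho\Delta_j\big\}\,d\rho.\tag{6}$$

**Theorem 3 (greedy learning in the Gaussian limit).**

*(i) Let $X(t)$ be a Brownian motion started at zero, with drift $\theta\in\mathbb R^J$ and nonsingular covariance $C$. Let $j(t)=\arg\max_jX_j(t)$. Then*
$$\mathbb E\Big\{\int_0^1dX_{j(t)}(t)\,\Big|\,X(1)\Big\}=\Lambda_C(X(1)).$$

*(ii) For every $J$, every correlation matrix $C$ and every $\theta\in\mathbb R^J$, if $X\sim N(\theta,C)$, then*
$$\Pr\Big\{\Lambda_C(X)\ge\max_j\theta_j+c_\alpha\Big\}\le\alpha.$$

The stochastic integral in (i) is SAVE in continuous time, and conditioning on $X(1)$ is averaging over orderings. Part (ii) is not asymptotic.

To apply this result, evaluate policies $\pi_1,\dots,\pi_J$ once, on all $N=nT$ transitions. Let $\widehat V_j$ be the estimates, $\widehat\sigma_j/\sqrt N$ their standard errors, and $\widehat C$ their estimated correlation matrix. Put $\widehat X_j(v)=\sqrt N(\widehat V_j-v)/\widehat\sigma_j$ and
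$$\widehat L=\inf\{v:\Lambda_{\widehat C}(\widehat X(v))<c_\alpha\}.$$
The MDP and $J$ may change with $N$, subject to the following condition.

**(C4)** There are nonrandom $\sigma_j>0$, a nonrandom correlation matrix $C$, and a coupling with $\xi^C\sim N(0,C)$, such that
$$\max_j\big|\widehat X_j(V(\pi_j))-\xi_j^C\big|+\sqrt{\log(2J)}\,\max_j|\sigma_j/\widehat\sigma_j-1|+\log(2J)\max_{i,j}|\widehat C_{ij}-C_{ij}|=o_p(1).$$

For fixed $J$, this asks for joint asymptotic normality with a consistent covariance estimate. It is the multivariate form of Theorem 1 of Shi et al. (2022), in which either $n$ or $T$ may diverge. It does not restrict the values $V(\pi_j)$.

**Theorem 4 (arbitrary policy values).** *Under C4, $\limsup_N\Pr\{\widehat L>\max_jV(\pi_j)\}\le\alpha$.*

The penalty in (6) adapts to the observed gaps. If $\Delta$ is the gap between the two largest coordinates of $x$, then
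$$0\le\max_jx_j-\Lambda_C(x)\le\min\big\{2\,\mathbb E\|\xi^C\|_\infty,\ 4\,\mathbb E\|\xi^C\|_\infty^2/\Delta\big\}.\tag{7}$$
So when one policy stands out, $\widehat L$ approaches its Wald limit, with $c_\alpha$ in place of $z_\alpha$.

## 5 Discussion

### 5.1 Relation to the winner's curse

Formula (6) corrects a maximum for selection. Other corrections use conditioning or test inversion with problem-specific critical values (Andrews, Kitagawa and McCloskey, 2024; Zrnic and Fithian, 2024). De la Peña, Lin and de la Peña (2026) decompose the expected maximum of random walks into successive selection premiums. The distinguishing feature of (6) is that one constant, close to the normal quantile, calibrates it in every dimension. We do not claim that it dominates these methods in power.

### 5.2 Scope and limitations

Theorem 1 uses the MDP only through C1, so it also applies to other suprema of smooth functionals estimated from i.i.d. units. Section 3 requires a growing number of blocks and concerns the exact average, which would be approximated by Monte Carlo in practice. We have not determined whether $c_\alpha^\circ$ can replace $c_\alpha$ for arbitrary learners, or whether $z_\alpha$ suffices in Theorem 3(ii).

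## Appendix: Technical proofs

### A.1 A test function

**Lemma 1.** *For $c>0$, let $\psi(x)=a(c)H(x\wedge c)$, with $\psi'=0$ on $[c,\infty)$. Then $\psi$ is positive, bounded, nondecreasing and Lipschitz, and*
$$x\psi(x)-\psi'(x)\ge\mathbb I(x\ge c)-a(c)\quad\text{for all }x.$$

*Proof.* We have $H(x)=\int_0^\infty e^{xt-t^2/2}dt$, so $H$ and $H'$ are positive and increasing. Also $H'=1+xH$ and $a(c)=1/\{1+cH(c)\}$. For $x<c$, the left side equals $-a(c)$. For $x\ge c$, it is at least $a(c)cH(c)=1-a(c)$. ∎

### A.2 Proof of Theorem 1

*Step 1: centering.* Let $\mathcal E_k$ be generated by the unordered sample $\{O_1,\dots,O_{n_k}\}$ and by $O_{n_k+1},O_{n_k+2},\dots$. These $\sigma$-fields decrease in $k$, and $\bar S_k(v)=\mathbb E\{S_k(v)\mid\mathcal E_k\}$. Put
$$\zeta_j=Z^{(j)}(V(\widehat\pi_j)),\qquad F_k=\mathbb E\Big(n_k^{-1/2}\sum_{j\le k}\sqrt{b_j}\,\zeta_j\,\Big|\,\mathcal E_k\Big).$$
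Scores are nonincreasing in $v$, so $\bar S_k(V^*)\le F_k$. Since $\sum_{j\le k}b_j/\sqrt{n_j}\le2\sqrt{n_k}$, Condition C2 gives
$$\mathbb E|F_k-\bar S_k(V^*)|\le\frac1{\sigma_{\min}\sqrt{n_k}}\sum_{j\le k}b_j\,\mathbb E\{V^*-V(\widehat\pi_j)\}\to0.\tag{8}$$

Given the seeds and the first $n_{j-1}$ trajectories, the law of $\zeta_j$ is within Wasserstein distance $\varepsilon(b_j)$ of $N(0,1)$. Apply Jensen's inequality and replace $\zeta_k,\zeta_{k-1},\dots$ in turn by independent standard normals. By C1,
$$\mathbb E|F_k|\le1+n_k^{-1/2}\sum_{j\le k}\sqrt{b_j}\,\varepsilon(b_j)=O(1).\tag{9}$$

*Step 2: a recursion.* Since $\mathcal E_{k+1}\subset\mathcal E_k$,
$$F_{k+1}=\mathbb E\big(\sqrt{1-\eta_{k+1}}\,F_k+\sqrt{\eta_{k+1}}\,\zeta_{k+1}\mid\mathcal E_{k+1}\big).$$
Fix $c>0$, take $\psi$ from Lemma 1, and let $\Psi(x)=\int_0^x\psi$. This function is convex and Lipschitz. For an independent $\xi$, put
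$$F_{k,s}=e^{-s}F_k+\sqrt{1-e^{-2s}}\,\xi.$$
The variable $F_k$ is a function of the first $n_k$ trajectories, and $e^{-\ell_k}=1-\eta_{k+1}$. Jensen's inequality and the conditional Wasserstein bound give
$$\mathbb E\Psi(F_{k+1})\le\mathbb E\Psi(F_{k,\ell_k/2})+\|\psi\|_\infty\sqrt{\eta_{k+1}}\,\varepsilon(b_{k+1}).$$
The last term is $o(\ell_k)$. For $s>0$, Gaussian integration by parts and Lemma 1 give
$$\frac d{ds}\mathbb E\Psi(F_{k,s})=\mathbb E\{\psi'(F_{k,s})-F_{k,s}\psi(F_{k,s})\}\le a(c)-\Pr(F_{k,s}\ge c).$$
Fix $\delta>0$. Since $\ell_k\to0$, we have $\Pr(F_{k,s}\ge c)\ge\Pr(F_k\ge c+\delta)-o(1)$ uniformly over $s\le\ell_k/2$. Therefore
$$\ell_k\Pr(F_k\ge c+\delta)\le\ell_k\{a(c)+o(1)\}+2\{\mathbb E\Psi(F_k)-\mathbb E\Psi(F_{k+1})\}.$$

*Step 3: summation.* Sum over $K\le k<K'$. The last terms telescope to a quantity that is bounded by (9), while $\sum\ell_k=\log(n_{K'}/n_K)\to\infty$. Hence the weighted averages of $\Pr(F_k\ge c+\delta)$ have upper limit at most $a(c)$. Taking $c=c_\alpha-\delta$ and letting $\delta\downarrow0$ proves (2). The claim for convergent $p_k$ follows at once.

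Suppose $\bar S_k(V^*)$ converges in distribution to $F$. The same bound gives, for every $c>0$,
$$\Pr(F>c)\le\liminf_k\Pr\{\bar S_k(V^*)\ge c\}\le a(c).$$
Letting $c\uparrow c_\alpha$ yields $\limsup_kp_k\le\Pr(F\ge c_\alpha)\le\alpha$.

For the other tail, apply Steps 2 and 3 to $-F_k$ and use (8). ∎

### A.3 Lemmas for finite state spaces

**Lemma 2.** *Condition C3 implies (3) and C1.*

*Proof.* For each $(x,a,x')$, record the number of such transitions in a trajectory and the sums of $Y_t$ and $Y_t^2$ over them. With the indicator basis, $\widehat V(\pi)$ is the value of $\pi$ in the empirical MDP. Both $\widehat V(\pi)$ and $\widehat\sigma(\pi)$ are functions of the sample mean of these bounded records.

Near the population mean, these functions are smooth, with derivatives bounded uniformly in $\pi$. This holds because the visit frequencies and $\sigma(\pi)$ are bounded below, and $\|(I-\gamma P)^{-1}\|_\infty\le(1-\gamma)^{-1}$ for every stochastic matrix $P$. At the population mean they equal $V(\pi)$ and $\sigma(\pi)$. The temporal-difference errors are martingale differences, so $\sigma^2(\pi)$ is the per-trajectory variance of the linear term of $\widehat V(\pi)$.

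The sample mean leaves this neighborhood with exponentially small probability, and the score is always $O(\sqrt b)$. Taylor expansion now gives (3), with $D$ an orthonormal basis for the span of the centered records. The Wasserstein Berry–Esseen bound gives $\varepsilon(b)=O(b^{-1/2})$, so C1 follows from $b_k\eta_k\to\infty$. ∎

Write $n=n_K$, $t_k=n_k/n$ and $B^n(t)=n^{-1/2}\sum_{i\le nt}D(O_i)$. Let $B$ be a standard Brownian motion in $\mathbb R^d$.

**Lemma 3.** *Assume C3. Let $u(t,x)$ be bounded and continuous almost everywhere. Suppose that, as $K\to\infty$ along some sequence,*
$$\sum_{k\le K}\frac{b_k}n\,\mathbb E\big|\bar e_k-u(t_{k-1},B^n(t_{k-1}))\big|^2\to0.$$
*Along that sequence, $F_K$ converges in distribution to $\mathbb E\{\int_0^1u(t,B_t)\cdot dB_t\mid B_1\}$.*

*Proof.* Substituting (3) in every block costs $O(K/\sqrt n)$ in $L^1$. This tends to zero because $b_k/\sqrt{n_k}\to\infty$. After averaging over the seeds, the martingale isometry shows that $F_K-\mathbb E\{I_n(u)\mid\mathcal E_K\}\to0$ in $L^1$, where
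$$I_n(u)=\sum_{k\le K}u(t_{k-1},B^n(t_{k-1}))\cdot\{B^n(t_k)-B^n(t_{k-1})\}.$$
For bounded Lipschitz $\tilde u$, the isometry and the central limit theorem give
$$\mathbb E|I_n(u)-I_n(\tilde u)|^2\to\int_0^1\mathbb E|(u-\tilde u)(t,B_t)|^2dt.$$
Conditional expectation contracts $L^2$, so we may assume that $u$ is bounded and Lipschitz. Then $I_n(u)$ is within $O(q^{-1/2})+o(1)$ in $L^2$ of the left Riemann sum on the grid $\{j/q\}_{j\le q}$. The same holds for the Brownian integral.

Given $\mathcal E_K$, the first $n$ trajectories are in uniformly random order. The vectors $D(O_i)$ are bounded, and their empirical covariance tends to the identity almost surely. By the permutation central limit theorem (Hájek, 1961), the conditional law of
$$\{B^n(j/q)-(j/q)B^n(1)\}_{j\le q}$$
converges almost surely to that of a Brownian bridge on the grid. Its conditional second moments are bounded.

The Riemann sum is a continuous function, of linear growth, of this vector and $B^n(1)$. Its conditional mean is therefore $g_q(B^n(1))+o_p(1)$, where the continuous function $g_q(x)$ is the mean of the Brownian Riemann sum given $B_1=x$. Let $K\to\infty$ and then $q\to\infty$. ∎

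Let $\mathbb H$ be the Gaussian Sobolev space with squared norm $\mathbb E(g^2+|\nabla g|^2)(\xi)$. The weak solution of (5) is the unique $f_u\in\mathbb H$ satisfying
$$\mathbb E(\nabla f_u\cdot\nabla g+f_ug)=2\,\mathbb E(u\cdot\nabla g)\quad\text{for all }g\in\mathbb H.\tag{10}$$
It exists by the Riesz representation theorem.

**Lemma 4.** *For bounded measurable $u$, we have $f_u(B_1)=\mathbb E(W\mid B_1)$, where $W=\int_0^1u(B_t/\sqrt t)\cdot dB_t$. In particular, $u\mapsto f_u$ is an $L^2$ contraction.*

*Proof.* Let $g$ be a product of Hermite polynomials of total degree $j\ge1$. Then $t^{j/2}g(B_t/\sqrt t)$ is a martingale, and
$$g(B_1)=\int_0^1t^{(j-1)/2}\,\nabla g(B_t/\sqrt t)\cdot dB_t.$$
The Itô isometry gives $\mathbb E\{Wg(B_1)\}=2(j+1)^{-1}\mathbb E(u\cdot\nabla g)$. This equals $\mathbb E(f_ug)$ by (10), since $\mathbb E(\nabla f_u\cdot\nabla g)=j\,\mathbb E(f_ug)$. Both $W$ and $f_u$ have mean zero, and the Hermite polynomials are complete. ∎

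### A.4 Proof of Theorem 2

*Part (i).* The convergence follows from (8) and Lemmas 3 and 4. Write $f=f_u$, and define
$$\tau(y)=\inf\{t:\Pr(f\le t)\ge\Phi(y)\},\qquad\Gamma(y)=\int_y^\infty\tau\varphi.$$
Then $\tau(\xi)$ has the law of $f$. It has mean zero, so $\Gamma\ge0$.

For an independent scalar Brownian motion $B'$, the variable $W+\int_0^1\{1-|u(B_t/\sqrt t)|^2\}^{1/2}dB'_t$ is standard normal, and its conditional mean given $B_1$ is $f(B_1)$. Thus $f$ is below $N(0,1)$ in convex order, which gives $\Gamma\le\varphi$.

Take $y_1<y_2$, put $s_i=\tau(y_i)$, and suppose $s_1<s_2$. Use $g=(f-s_1)_+\wedge(s_2-s_1)$ in (10). Since $|u|\le1$,
$$\mathbb E|\nabla g|^2+\mathbb E(fg)\le2\,\mathbb E|\nabla g|.$$
For $\lambda\ge1$, we have $|\nabla g|^2\ge2\lambda|\nabla g|-\lambda^2\mathbb I(s_1<f<s_2)$ almost everywhere. Hence
$$2(\lambda-1)\mathbb E|\nabla g|+\mathbb E(fg)\le\lambda^2\{\Phi(y_2)-\Phi(y_1)\}.$$

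For $t\in(s_1,s_2)$, write $\Pr(f\le t)=\Phi(y(t))$, so that $y(t)\in[y_1,y_2]$. The Gaussian isoperimetric inequality (Borell, 1975) states that a set of Gaussian measure $\Phi(y)$ has Gaussian perimeter at least $\varphi(y)$. With the coarea formula, it gives $\mathbb E|\nabla g|\ge\int_{s_1}^{s_2}\varphi(y(t))dt$. Fubini's theorem gives $\mathbb E(fg)=\int_{s_1}^{s_2}\Gamma(y(t))dt$. Therefore
$$\{\tau(y_2)-\tau(y_1)\}\Big\{2(\lambda-1)\min_{[y_1,y_2]}\varphi+\min_{[y_1,y_2]}\Gamma\Big\}\le\lambda^2\{\Phi(y_2)-\Phi(y_1)\}.$$
This also holds when $s_1=s_2$. Taking $\lambda=2$ shows that $\tau$ is locally Lipschitz. At each point of differentiability,
$$\tau'\{2(\lambda-1)\varphi+\Gamma\}\le\lambda^2\varphi\quad\text{for all }\lambda\ge1.$$
If $\tau'\ge1$, the choice $\lambda=\tau'$ gives (4). If $\tau'<1$, then (4) follows from $\Gamma\le\varphi$. Finally, (4) implies $\tau'\le2$, so $\tau\in\mathcal T$.

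*Part (ii).* Given $\tau\in\mathcal T$, define $\Gamma$ as above and put $u_0=(\tau'+\Gamma/\varphi)/2\in[0,1]$. For polynomial $g$, integration by parts gives
$$\mathbb E(\tau'g'+\tau g)=\int(\tau'\varphi+\Gamma)g'=2\,\mathbb E(u_0g').$$
Thus $f_{u_0}=\tau$. Choose continuous $u_m:\mathbb R\to[m^{-1/2},1]$ converging to $u_0$ in Gaussian $L^2$. By Lemma 4, $f_{u_m}\to\tau$ in $L^2$, so it suffices to realize each $f_{u_m}$.

Take one state, $m$ actions, $T=1$ and a uniform behavior policy. Let the reward be $\pm1$ with equal probability, independently of the action. Every policy has value zero, so C2 holds, and C3 holds with $\sigma_{\min}=1/2$. In (3), we may take
$$D_a(O)=\sqrt m\,Y\,\mathbb I(A=a),\qquad e_\pi=\pi/\|\pi\|_2.$$
The uniform policy has vector $e=m^{-1/2}(1,\dots,1)$. A deterministic policy drawn uniformly at random has mean vector $m^{-1/2}e$. By randomizing between these two choices, a learner obtains the field $u_m(e\cdot y)e$. Its limit has the law of $f_{u_m}(\xi)$.

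*Part (iii).* We have $H'\varphi=\varphi+y\Phi$ and $(H'\varphi)'=H\varphi$. For any Lipschitz $\tau$, put $\kappa=\tau'\varphi+\Gamma-2\varphi$. Integration by parts gives
$$\int_{-\infty}^z\kappa H'=\tau(z)\{\varphi(z)+z\Phi(z)\}+\Gamma(z)H(z)-\{(z^2+1)\Phi(z)+z\varphi(z)\}.\tag{11}$$
For $\tau\in\mathcal T$, we have $\kappa\le0$ and $\Gamma(z)\ge\alpha\tau(z)$. Hence $\tau(z)\le c^\circ_\alpha$.

Mills' inequality $z\alpha<\varphi(z)$ gives $c_\alpha^\circ>z$. Define the nondecreasing Lipschitz function
$$\tau^*(y)=y\wedge z+(c_\alpha^\circ-z)\,H(y\wedge z)/H(z).$$
For this function, direct differentiation shows that $\kappa$ is constant on $(-\infty,z)$. Letting $y\to-\infty$ identifies the constant as $\mathbb E\tau^*(\xi)$. The right side of (11) vanishes, so the constant is zero. On $(z,\infty)$, the derivative of $\tau^*$ is zero, and $\Gamma/\varphi=c_\alpha^\circ R$ decreases from a value at most 2. Thus $\tau^*\in\mathcal T$ and $\tau^*(z)=c_\alpha^\circ$.

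For $c<c^\circ_\alpha$, continuity gives $\Pr\{\tau^*(\xi)>c\}>\alpha$. Part (ii) and the portmanteau theorem give the last assertion. ∎

### A.5 Details for the examples

Let $p_t$ be the $N(0,t)$ density, and let $L^s$ be the local time of a scalar Brownian motion at level $s$ up to time 1. The occupation formula and a Laplace transform in time give
$$\mathbb E(L^s\mid B_1=x)=\frac1{\varphi(x)}\int_0^1p_t(s)p_{1-t}(x-s)\,dt=\frac{1-\Phi(|s|+|x-s|)}{\varphi(x)}.\tag{12}$$

*Example 1.* The field is $(e_1+e_2)/2+\operatorname{sign}\{(e_1-e_2)\cdot y\}(e_1-e_2)/2$, a sum of orthogonal terms. Tanaka's formula $\int_0^1\operatorname{sign}(B_t)dB_t=|B_1|-L^0$ and (12) give the stated limit. We have $\mathbb E\{|\xi|R(|\xi|)\}=1/2$, so the variance of $|\xi|-R(|\xi|)$ equals $\mathbb ER^2(|\xi|)$. By the integral in (12), this is
$$\frac1{2\pi}\int_0^1\!\!\int_0^1\frac{ds\,dt}{\sqrt{st(1-st)}}=\frac2\pi\int_0^1\frac{\arcsin v}v\,dv=\log2.$$

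*Example 2.* Use the $m$-action MDP of Section A.4, and choose $K_j$ with $n_{K_{j-1}}/n_{K_j}\to0$. For $K_{j-1}<k\le K_j$, the learner takes the uniform policy if the sum of past rewards is at most $1.9\sqrt{n_{K_j}}$. Otherwise it takes a uniformly drawn deterministic policy.

Lemma 3 applies along $K_j$. As $m\to\infty$, the resulting limits converge in $L^2$ to the conditional mean, given $B_1$, of
$$\int_0^1\mathbb I(B_t\le1.9)\,dB_t=B_1\wedge1.9+L^{1.9}/2.$$
By (12), this mean is $1.9+R(x)/2$ at $B_1=x\ge1.9$. Since $R(3.5)>0.266$, it exceeds $2.033>c_{0.025}$ on $[1.9,3.5]$. That interval has normal probability greater than $0.028$, so any sufficiently large $m$ works.

### A.6 Proof of Theorem 3

Suppose first that $C$ is nonsingular. Let $e_1,\dots,e_J$ be the rows of $C^{1/2}$, which are unit vectors. Define
$$h(y)=\max_je_j\cdot y,\qquad w(y)=2\int_0^1\mathbb E\,h\big(\rho y+\sqrt{1-\rho^2}\,\xi\big)\,d\rho,\qquad f=2h-w.$$
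These functions are Lipschitz, and $f(y)=\Lambda_C(C^{1/2}y)$. Almost everywhere $|\nabla h|=1$, and
$$\nabla w(y)=\int_0^12\rho\,\mathbb E\nabla h\big(\rho y+\sqrt{1-\rho^2}\,\xi\big)\,d\rho\in\operatorname{conv}\{e_1,\dots,e_J\}.\tag{13}$$
By Mehler's formula, the degree-$j$ Hermite components of $w$ and $f$ are those of $h$ multiplied by $2/(j+1)$ and $2j/(j+1)$, respectively. Hence
$$\mathbb E(fg)=\mathbb E(\nabla w\cdot\nabla g)\quad\text{for all }g\in\mathbb H.\tag{14}$$

*Part (i).* By (14), $f$ solves (10) with $u=\nabla h$. This field is invariant under positive scaling, so Lemma 4 proves the claim for $\theta=0$. The law of the path given $X(1)$ does not depend on $\theta$.

*Part (ii).* Adding a constant to every coordinate of $x$ adds that constant to $\Lambda_C(x)$. We may therefore assume $\max_j\theta_j=0$. Put $\vartheta=C^{-1/2}\theta$, so that $\vartheta\cdot\nabla w\le0$ by (13).

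Take $\psi$ from Lemma 1 with $c=c_\alpha$, and apply (14) to $g(y)=\psi(f(y))\exp(\vartheta\cdot y-|\vartheta|^2/2)$. Writing $\mathbb E_\vartheta$ for expectation under $N(\vartheta,I)$, we obtain
$$\mathbb E_\vartheta\{f\psi(f)\}=\mathbb E_\vartheta\{\psi'(f)\,\nabla w\cdot\nabla f\}+\mathbb E_\vartheta\{\psi(f)\,\vartheta\cdot\nabla w\}.$$
The chain rule is valid because $\nabla f=0$ almost everywhere on $\{f=c_\alpha\}$. The last term is nonpositive, and
$$\nabla w\cdot\nabla f=\nabla w\cdot(2\nabla h-\nabla w)=1-|\nabla h-\nabla w|^2\le1.$$
Thus $\mathbb E_\vartheta\{f\psi(f)-\psi'(f)\}\le0$, and Lemma 1 gives the bound.

For singular $C$, we use the following result of Chatterjee (2005). If two Gaussian vectors in $\mathbb R^J$ have equal means, and the variances of their corresponding coordinate differences differ by at most $\delta$, then their expected maxima differ by at most $\sqrt{\delta\log J}$. Consequently,
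$$\sup_x|\Lambda_C(x)-\Lambda_{C'}(x)|\le2\Big(2\log J\,\max_{i,j}|C_{ij}-C'_{ij}|\Big)^{1/2}.\tag{15}$$
Also, $\Lambda_C$ is 3-Lipschitz in the supremum norm. Apply the nonsingular case to $(1-\epsilon)C+\epsilon I$ at any $c\in(0,c_\alpha)$, where the bound is $a(c)$. Let $\epsilon\downarrow0$ and then $c\uparrow c_\alpha$. ∎

### A.7 Proof of Theorem 4 and of (7)

Let $v^*=\max_jV(\pi_j)$, and put
$$\theta_j=\sqrt N\{V(\pi_j)-v^*\}/\sigma_j,\qquad\theta_j'=\theta_j\sigma_j/\widehat\sigma_j,\qquad\delta=\max_j|\sigma_j/\widehat\sigma_j-1|.$$
Both $\theta$ and $\theta'$ have largest coordinate zero. By C4, $\widehat X(v^*)=\xi^C+\theta'+o_p(1)$ in the supremum norm.

For $x\in\mathbb R^J$ and $\rho\in[0,1]$, any maximizer of $x_j+\rho\theta_j$ satisfies $\rho|\theta_j|\le2\|x\|_\infty$. The same is true with $\theta'$. Hence, when $\delta\le1/2$,
$$\big|\max_j(x_j+\rho\theta_j')-\max_j(x_j+\rho\theta_j)\big|\le4\delta\|x\|_\infty.$$
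Apply this to each maximum in the representation
$$\Lambda_C(x)=2\max_jx_j-2\int_0^1\mathbb E\max_j\big(\rho x_j+\sqrt{1-\rho^2}\,\xi^C_j\big)\,d\rho.$$
Since $\mathbb E\|\xi^C\|_\infty\le\sqrt{2\log(2J)}$, Condition C4 and (15) give
$$\Lambda_{\widehat C}(\widehat X(v^*))=\Lambda_C(\xi^C+\theta)+o_p(1).$$
The event $\widehat L>v^*$ forces the left side to be at least $c_\alpha$. By Theorem 3(ii), its probability has upper limit at most $a(c)$ for every $c$ slightly below $c_\alpha$. Letting $c\uparrow c_\alpha$ proves the theorem.

For (7), let $j^*$ index the largest coordinate of $x$. The integrand in (6) is nonnegative, as is seen by taking $j=j^*$, and it is at most $\mathbb E\|\xi^C\|_\infty$. After subtracting the mean-zero term $\sqrt{1-\rho^2}\,\xi^C_{j^*}$, it is also at most $\mathbb E(2\|\xi^C\|_\infty-\rho\Delta)_+$. Integrating these bounds over $\rho$ gives (7). ∎
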